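# Exact Tradeoffs among Bits, Rounds and Accuracy for Gaussian Personalized Federated Learning with Short Messages

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-bit personalized federated learning (PFL) spends two resources, bits and rounds. We study how they trade against accuracy in a Gaussian model. Each client observes its own $n$-dimensional model in unit noise. A fraction $1-\varepsilon$ of the clients share a model of norm at most $\sqrt n$, and the others have arbitrary models. Each client uploads about $n^\beta$ bits over $R$ rounds. All clients follow the protocol, their number is a sufficiently large polynomial in $n$, and downlink and computation are unrestricted.

For fixed $R$, fixed $\varepsilon\in(0,1/10]$ and $\beta\le 2/(3\cdot2^R-1)$, the minimax squared error of the clients that share the model is
$$n^{\,2^{-R}-(1-2^{-R})\beta/2+o(1)}.$$
For one round we determine the exponent for every $\beta<1$. The lower bound covers all interactive protocols. It is attained by layer-wise multi-threshold random sketching, with layers learned from the clients' messages.

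**Keywords:** personalized federated learning, round complexity, random sketching, multi-threshold quantization, minimax risk

## 1. Introduction

A federation improves on local training only if it can extract what its clients have in common. This is difficult when some clients are unlike the rest and every message is far shorter than a model. The method pFed1BS [2] forms a consensus from one-bit sketches by majority voting. Zhang, Hou, Cheng, Feng and Gong [1] refine it in pFedLMS, which gives each layer several thresholds and updates them from aggregated statistics. They report a better balance between communication and accuracy. Their analysis bounds a stationarity measure, and it leaves open what balance is possible.

Two effects determine that balance. A longer message tells the server more precisely how far a client is from the consensus. Another round lets the server aim the next sketches at the directions that remain uncertain. We show that, for short messages in the Gaussian model, both effects are captured by one rule. With $b$ bits per client, each round transforms the optimal squared error $x$ into
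$$\big(x/\sqrt b\big)^{1/2},$$
up to logarithmic factors, starting from the error $x=n$ of local training.

### 1.1. Main Contributions

All results concern the model of Section 2.

1. We prove a lower bound for every fixed number of rounds and every bit budget. It allows arbitrary encoders and repeated participation. The number of clients enters only through its logarithm.
2. We give a layer-wise sketching protocol that matches the bound for $\beta\le2/(3\cdot2^R-1)$. It needs polynomially many clients and does not restrict the downlink or the server's computation.
3. Under the same conditions, we settle one-round protocols for all $\beta<1$. The exponent is $\min\{1/2-\beta/4,\ 2(1-\beta)/3\}$. For example, two rounds with $O(\log n)$ bits per client give error $n^{1/4+o(1)}$, whereas one round needs $n^{5/8-o(1)}$ bits to do as well.

### 1.2. Related Work

Minimax rates for personalization without a bit constraint appear in [3]. Outlying tasks are treated in [4, 5], and [5] shows that a broad class of regularizers incurs dimension-dependent error. The works [6, 7] study the rounds needed to optimize personalized objectives with real-valued messages. Robust estimation from quantized samples is studied in [8].

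Interaction is known to help under communication or privacy constraints. Separations from noninteractive protocols are proved for sparse estimation in [9] and for large-margin classification in [10]. Multi-round bounds for locally private hypothesis selection appear in [11]. We know of no published result giving matching error exponents in both bits and rounds for the present problem.

The closest algorithmic work is that of Diakonikolas, Iakovidis, Kane and Pittas [12]. In the same contamination model, they use a reweighted second moment to reduce the dimension to its square root. Such spectral recursions go back to [13], and we borrow this step. Their algorithm sees whole samples and starts from a center with constant error. Neither is available here. We also use the standard splitting of a Gaussian observation by added noise [14].

Our lower bound draws on moment matching in hidden directions [10, 15], the simulation of short messages by conditional probabilities [16], and the use of hypercontractivity in communication complexity [17]. It adds a nested construction that withholds one level from each round. It also uses the Ornstein–Uhlenbeck semigroup at complex times, which yields the sharp factor $\sqrt b$.

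## 2. Problem Formulation

There are $K$ clients. Client $k$ has a model $\theta_k\in\mathbb R^n$ and observes
$$X_k=\theta_k+Z_k,\qquad Z_k\sim\mathcal N(0,I_n).$$
After rescaling, $X_k$ is the result of local training with quadratic loss on Gaussian data. The models are independent of the noise and are drawn independently from an unknown population
$$\pi=(1-\varepsilon)\delta_\theta+\varepsilon Q,\qquad\|\theta\|\le\sqrt n,\tag{1}$$
where $Q$ is arbitrary. A client is *typical* if $\theta_k=\theta$.

An *$(R,b)$-protocol* has $R$ rounds of simultaneous messages with prescribed lengths. Each client sends at most $b\ge1$ bits in total. A message may depend on the sender's observation, on public randomness, and on all messages from earlier rounds. At the end, client $k$ computes $\hat\theta_k$ from $X_k$, the public randomness and the whole transcript. The minimax risk is
$$\mathcal E(n,K,R,b)=\inf_{\text{protocols}}\ \sup_{\theta,Q}\ \frac1K\sum_{k=1}^K\mathbb E\big[\|\hat\theta_k-\theta\|^2\,\big|\,\theta_k=\theta\big].$$

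This class contains pFedLMS with any layers, thresholds and local steps, once its layer statistics are counted as bits. One round of pFedLMS has two uplink phases and counts as at most two rounds here.

Throughout, $C$ denotes an absolute constant that may change between occurrences.

## 3. Algorithm Design

### 3.1. Communication-Efficient Implementation

Fix a sketch size $2\le m\le n$. A client with observation $X$ draws independent standard Gaussian vectors $G_1,G_2,G_3$, with average $\bar G$, and forms
$$X^{(i)}=X+\sqrt3\,(G_i-\bar G).$$
Given the client's model $y$, the three copies are independent with law $\mathcal N(y,3I)$. Each client has its own public $m\times n$ matrices $\Phi,\Phi'$ with independent $\mathcal N(0,1/m)$ entries. It abstains if $\max(\|X^{(1)}\|,\|X^{(2)}\|)>4\sqrt n$ or $\max(\|\Phi\|,\|\Phi'\|)>n$.

A *layer* is a subspace $W$, with dimension $w$ and orthogonal projector $P$. Given a layer and a center $c$, a client that does not abstain sends two parts.

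- The **sketch part** consists of $\Phi PX^{(1)}$ and $\|P(X^{(1)}-c)\|^2$. In the one-round variant it consists instead of $\Phi X^{(1)}$ and $\Phi'X^{(2)}$.
- The **moment part** is one preassigned entry of $(1,X^{(3)})(1,X^{(3)})^\top-\operatorname{diag}(0,3I)$.

For a candidate center $c'\in W$, write $\xi=PX^{(1)}-c'$. The server estimates $\|Py-c'\|^2$ by one of
$$\begin{aligned}
T_1&=\|\Phi\xi\|^2-3w,\\
T_2&=\|P(X^{(1)}-c)\|^2-\|c'-Pc\|^2-2\langle\Phi\xi,\Phi(c'-Pc)\rangle-3w,\\
T_3&=\big\langle P\Phi^\top\Phi X^{(1)}-c',\ P\Phi'^\top\Phi'X^{(2)}-c'\big\rangle.
\end{aligned}$$
It *accepts* the client at $c'$ if the chosen statistic is at most $C_0s$. Here $C_0$ is a large constant and the scale $s$ is specified in Lemma 1. Abstaining clients are rejected.

Every transmitted number is quantized using thresholds of spacing $n^{-C}$ in $[-n^C,n^C]$. All centers used below have polynomially bounded norm, so quantization changes each $T_i$ by at most $1$. A message has at most $Cm\log n$ bits.

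### 3.2. Algorithm

**Layer update.** The candidates form a $1$-net of the points of $W$ that have norm at most $\sqrt n$ and satisfy the current distance bound on $P\theta$. The server selects the candidate $c'$ with the largest estimated acceptance rate. It estimates the second moment of the accepted models around $c'$ by a symmetric matrix $\hat\Sigma$ on $W$. It returns $c'$ and $A'=2(\hat\Sigma+I_W/n)$.

**Algorithm 1.**

1. Set $c=0$ and $A=nI$.
2. In each of $R$ rounds:
   - Freeze the component of $c$ along the eigenvectors of $A$ with eigenvalue at most $m$, and discard those directions.
   - Group the other eigenvectors into layers $W_\ell$ with eigenvalues in $(u_\ell/2,u_\ell]$, where $u_\ell=2^\ell m$. Let $L$ be the number of nonzero layers.
   - Update each layer using fresh clients and the distance bound $\|c'-P_\ell c\|^2\le u_\ell$. This gives $(c_\ell,A_\ell)$.
   - Replace $P_\ell c$ by $c_\ell$ and set $A=L\bigoplus_\ell A_\ell$.
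3. Let $P_*$ project onto the eigenvectors of $A$ with eigenvalue above $\sqrt{\operatorname{tr}A}$. Client $k$ outputs $c+P_*(X_k-c)$, projected onto the ball of radius $\sqrt n$.

Thus a client uses its own data on one learned layer and the consensus elsewhere. We run the algorithm separately on two halves of the clients, and each half uses the pair $(c,P_*)$ computed from the other. If a step cannot be carried out, the output is $0$.

## 4. Theoretical Analysis

**Assumption 1.** The number of rounds $R\ge1$ and the fraction $\varepsilon\in(0,1/10]$ are fixed.

**Assumption 2.** For a sufficiently large absolute constant $C$, we have $K\ge n^C$ and $b\ge C\log n$. The dimension $n$ is sufficiently large in terms of $R$.

Assumption 2 is needed only for the upper bounds, which rest on the next two lemmas. Let $\alpha_{c'}(y)$ be the probability that a client with model $y$ is accepted at $c'$. We call the acceptance rule a *filter of scale $s\ge1$* if, for all candidates $c'$ and all $y$,
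$$\alpha_{c'}(\theta)\ge0.9\ \text{ whenever }\|P\theta-c'\|\le1,\qquad\alpha_{c'}(y)\|Py-c'\|^2\le Cs.\tag{2}$$

**Lemma 1 (Sketch filters).** Suppose the candidates satisfy $\|c'-Pc\|^2\le u$, where $u\ge m$. Using $T_1$ if $u>w$ and $T_2$ if $u\le w$ gives a filter of scale $s=\sqrt{uw/m}$. Without this condition on the candidates, $T_3$ gives a filter of scale $s=(n/m)\sqrt w$.

**Lemma 2 (Layer update).** Suppose the server has a filter of scale $s$ and some candidate is within distance $1$ of $P\theta$. With $n^C$ clients, the layer update satisfies
$$(P\theta-c')(P\theta-c')^\top\preceq A',\qquad\operatorname{tr}A'\le Cs$$
with probability at least $1-n^{-2}$.

The lower bound hides a population in $\mathbb R^d$ inside one in $\mathbb R^N$. Fix integers $d\ge3$ and $\kappa\ge1$, and a weight $\eta\in(0,1]$. Set $S=C_1\kappa^8/\eta$, with $C_1$ a large constant. Let $B$ be the law of $\omega=(y,\tau)\in\mathbb R^d\times\mathbb R$, where

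- $y$ is rotation invariant and $\|y\|^2$ is uniform on $[0,S^2d^2/N]$;
- $\tau$ is independent of $y$ and uniform on $[0,Sd/N]$.

Define
$$\iota(z)=\big(z/\sqrt N,\ \|z\|^2/N\big),\qquad a(\omega)=\big(\sqrt{1+\tau-\|y\|^2},\ y\big)\in\mathbb R^{d+1}.$$
A subscript $*$ on a map denotes the image of a measure under that map.

**Lemma 3 (Masking).** For every probability measure $\nu$ on $\{z\in\mathbb R^d:\|z\|\le\sqrt d\}$, there is a function $h$ with $|h|\le1$ and $\int h\,dB=0$ such that
$$\Delta=\iota_*\nu-\delta_0-\eta hB$$
annihilates every polynomial in $(y,\tau)$ of degree at most $2\kappa$.

**Lemma 4 (Short messages see only low moments).** Suppose
$$N\ge144S^2\max\{\sqrt b\,d^2,\ b\,d^{3/2}\}.\tag{3}$$
Let $U$ be an $N\times(d+1)$ standard Gaussian matrix, let $Z\sim\mathcal N(0,I_N)$, and let $\Delta$ be as in Lemma 3. For any measurable functions $\varphi_1,\dots,\varphi_{2^b}\ge0$ on $\mathbb R^N$ with sum $1$,
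$$\mathbb E_U\sum_i\left|\int\mathbb E_Z\,\varphi_i\big(\tfrac14Ua(\omega)+Z\big)\,d\Delta(\omega)\right|\le96\cdot2^{-\kappa}.$$

**Lemma 5 (Round elimination).** Let $H=(H_1,\dots,H_{R+1})$ have independent components. For $0\le j\le R$, let $\pi_j$ be a probability measure determined by $H_1,\dots,H_{j+1}$, and put $\mathsf P_j=\pi_j*\mathcal N(0,I)$. Suppose that, for $1\le r\le R$, every partition $\mathcal C$ of $\mathbb R^n$ into at most $2^b$ cells determined by $H_1,\dots,H_{r-1}$ satisfies
$$\mathbb E\sum_{V\in\mathcal C}|\mathsf P_R(V)-\mathsf P_{r-1}(V)|\le\vartheta.\tag{4}$$
Run an $(R,b)$-protocol on the population $\pi_R$. For each $k$, the law of $(H,\theta_k,\hat\theta_k)$ is within total variation $2KR^2\vartheta$ of the law of $(H,\theta_k,\tilde\theta)$, for some $\tilde\theta$ computed from $X_k$, from $H_1,\dots,H_R$ and from independent randomness.

To state the main results, define
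$$\Psi(x)=\min\big\{(x/\sqrt b)^{1/2},\ (x/b)^{2/3}\big\},$$
and let $\Psi^{\circ R}$ be its $R$-fold iterate.

**Theorem 1 (Lower bound).** Under Assumption 1, there is a constant $C_{R,\varepsilon}$ with the following property. Put $\Lambda_K=C_{R,\varepsilon}\log^{48}(2K)$. If $\Psi^{\circ R}(n)\ge\Lambda_K$, then
$$\mathcal E(n,K,R,b)\ge\Psi^{\circ R}(n)/\Lambda_K.$$

**Theorem 2 (Upper bound).** Under Assumptions 1 and 2, for every integer $2\le m\le\min\{n,\ b/(C\log n)\}$,
$$\mathcal E(n,K,R,b)\le(R+1)m+C\log^2n\cdot n^{2^{-R}}m^{-(1-2^{-R})/2},\tag{5}$$
$$\mathcal E(n,K,1,b)\le C\log n\cdot(n/m)^{2/3}.\tag{6}$$

**Theorem 3 (Exact exponents).** Suppose Assumptions 1 and 2 hold, $\log K=n^{o(1)}$, and $b=n^{\beta+o(1)}$.

(a) If $0\le\beta\le\beta_R:=2/(3\cdot2^R-1)$, then
$$\mathcal E(n,K,R,b)=n^{\,2^{-R}-(1-2^{-R})\beta/2+o(1)}.$$

(b) If $0\le\beta<1$, then
$$\mathcal E(n,K,1,b)=n^{\,\min\{1/2-\beta/4,\ 2(1-\beta)/3\}+o(1)}.$$

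The condition $\beta\le\beta_R$ says that the number of bits does not exceed the resulting squared error, on the exponent scale. Throughout this range the exponent is at least $\beta_R>2^{-R-1}$. One more round with logarithmic messages is therefore worth more than any increase of the message length within the range.

At $\beta=0$ the errors are $n^{1/2},n^{1/4},n^{1/8},\dots$, so each round gives a polynomial gain. No polynomial increase in the number of clients can replace it.

## 5. Conclusion

In the Gaussian model with atypical clients, layer-wise multi-threshold sketching attains the optimal error exponent for short messages, provided that the layers are learned. For $R\ge2$ and $\beta>\beta_R$, our bounds do not determine the exponent. We have not optimized the number of clients, the downlink or the server's search over candidates. The upper bounds also use the known, common noise level.

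## Appendix A. Proof of Theorems and Lemmas

### A.1. Proof of Theorem 1

**Dimensions.** Set $\eta=\varepsilon/R$, $\kappa=\lceil\log_2(10^4KR^3)\rceil$ and $\Lambda=144S^2$. Define $n_0=n$ and $n_j=\lfloor\Psi(n_{j-1})/\Lambda\rfloor$. Choose $C_{R,\varepsilon}$ so that $\Lambda_K\ge10\cdot64^R(2\Lambda)^3$.

Since $\Psi(x)\le\sqrt x$, all iterates $\Psi^{\circ j}(n)$ with $j\le R$ are at least $\Lambda_K$. Also $\Psi(\lambda x)\ge\lambda^{2/3}\Psi(x)$ for $0<\lambda\le1$. Induction gives
$$n_j\ge\Psi^{\circ j}(n)/(2\Lambda)^3\ge3.$$
Each pair $(N,d)=(n_{j-1},n_j)$ satisfies (3). Write $B_j$ and $\iota_j$ for the corresponding objects.

**Hidden variables.** For $1\le j\le R$, let $H_j=U_j$ be an $n_{j-1}\times(n_j+1)$ standard Gaussian matrix, conditioned to have singular values in $[\frac12\sqrt{n_{j-1}},2\sqrt{n_{j-1}}]$. This event has probability at least $1/2$. Indeed, the unconditioned singular values lie within $\sqrt{d+1}+t$ of $\sqrt N$ except with probability $2e^{-t^2/2}$ [18], and we may take $t=\sqrt N/4$. Let $H_{R+1}=z$ be uniform on $\{\pm1\}^{n_R}$. All these variables are independent.

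Put $F_j(\omega)=\frac14U_ja(\omega)$ and $E_j=F_j\circ\iota_j$. Then
$$E_j(x)=\tfrac14U_j\big(1,\ x/\sqrt{n_{j-1}}\big)$$
is affine, and its linear part has singular values in $[1/8,1/2]$. We have $\|a(\omega)\|^2=1+\tau\le2$ on the support of $B_j$ and on the image under $\iota_j$ of the ball of radius $\sqrt{n_j}$. Hence $\|F_j\|\le\sqrt{n_{j-1}}$ on these sets.

**Populations.** Define
$$\nu_R=\delta_z,\qquad\nu_{j-1}=\frac{F_{j*}(\delta_0+\eta B_j)}{1+\eta}.$$
The measure $\nu_j$ depends only on $H_{j+1}$ and lives in the ball of radius $\sqrt{n_j}$. Apply Lemma 3 to it, obtaining $h_j$ and $\Delta_j$. Set
$$\mathcal M_j(\mu)=\frac{E_{j*}\mu+\eta F_{j*}\big((1-h_j)B_j\big)}{1+\eta},\qquad\pi_j=\mathcal M_1\circ\cdots\circ\mathcal M_j(\nu_j),$$
with $\pi_0=\nu_0$. Then $\pi_j$ depends only on $H_1,\dots,H_{j+1}$.

The true population is $\pi_R$. Its only atom is $\theta=E_1\circ\cdots\circ E_R(z)$. This atom has norm at most $\sqrt n$ and mass $(1+\eta)^{-R}\ge1-\varepsilon$, so (1) holds.

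**Verification of (4).** The definitions give
$$\pi_j-\pi_{j-1}=(1+\eta)^{-j}\,(E_1\circ\cdots\circ E_{j-1}\circ F_j)_*\Delta_j.$$
The map $E=E_1\circ\cdots\circ E_{j-1}$ is affine and $1$-Lipschitz. Thus $E(x)+Z$ can be generated from $x+Z'$, with $Z'$ standard Gaussian, by applying $E$ and adding independent Gaussian noise. A partition of $\mathbb R^n$ therefore induces functions $\varphi_i$ on $\mathbb R^{n_{j-1}}$ as in Lemma 4.

Suppose the partition depends only on $H_1,\dots,H_{r-1}$, and let $j\ge r$. Then $U_j$ is independent of these functions and of $\Delta_j$. The conditioning of $U_j$ costs a factor of at most $2$ in Lemma 4. Summing over $j=r,\dots,R$ proves (4) with $\vartheta=192R\,2^{-\kappa}$. In particular, $2KR^2\vartheta<0.04$.

**Risk.** Write $\theta=Jz+\theta_0$, where $J$ and $\theta_0$ depend on $H_1,\dots,H_R$. The singular values of $J$ lie in $[8^{-R},1]$. Associate to an estimate $x$ the signs of $J^+(x-\theta_0)$, where $J^+$ is the pseudoinverse. Let $\operatorname{err}(x)$ be the fraction of these signs that differ from $z$. Then
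$$\|x-\theta\|^2\ge64^{-R}n_R\operatorname{err}(x).$$

Given $H_1,\dots,H_R$, a typical client's observation can be generated from $z+Z'$. Any rule based on $z+Z'$ gets each sign wrong with probability at least $\Pr(\mathcal N(0,1)>1)>0.158$. Lemma 5 now yields
$$\mathbb E\big[\mathbf 1\{\theta_k=\theta\}\operatorname{err}(\hat\theta_k)\big]\ge0.9\cdot0.158-0.04\ge0.1.$$
The risk averaged over $H$ is thus at least $64^{-R}n_R/10\ge\Psi^{\circ R}(n)/\Lambda_K$. ∎

### A.2. Proof of Theorem 2

Suppose all layer updates succeed. We show that, on the unfrozen subspace, $(\theta-c)(\theta-c)^\top\preceq A$ after every round. This holds initially. Let $p_r$ be the trace of $A$ after round $r$, so $p_0=n^2$.

In round $r$, the invariant gives $\|P_\ell(\theta-c)\|^2\le u_\ell$. Moreover, $u_\ell\dim W_\ell\le2p_{r-1}$. Lemmas 1 and 2 therefore give $\operatorname{tr}A_\ell\le C\sqrt{p_{r-1}/m}$. The factor $L$ in the new matrix restores the invariant, by the Cauchy–Schwarz inequality. Inductively, $p_r\le n^3$ and $L\le C\log n$, and
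$$mp_r\le C\log^2n\,\sqrt{mp_{r-1}}.$$
Iterating gives $mp_R\le(C\log^2n)^2(mn^2)^{2^{-R}}$.

The directions frozen in any one round contribute squared error at most $m$. The remaining directions outside the range of $P_*$ contribute at most $\sqrt{p_R}$. The projector $P_*$ has rank at most $\sqrt{p_R}$ and is independent of the client's own noise, so its range contributes at most $\sqrt{p_R}$ in expectation. The final projection does not increase the error and caps it at $4n$. Failures therefore add at most $4n\cdot CRn^{-2}\log n\le1$. This proves (5).

For (6), use the one-round messages and $T_3$. These messages depend on neither a layer nor a center. The server can collect $O(\log n)$ batches at once and process them in sequence.

Put $\lambda=(n/m)^{2/3}$ and start with $W=\mathbb R^n$. Update $W$ using a net of its whole ball of radius $\sqrt n$. Freeze the selected center along the eigenvectors of $A'$ with eigenvalue at most $\lambda$, and let the others span the new $W$. This costs squared error at most $\lambda$. The new dimension is at most
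$$C(n/m)\sqrt w/\lambda=C\sqrt{\lambda w},$$
which is at most $w/2$ while $w\ge4C^2\lambda$. After $O(\log n)$ steps the dimension is $O(\lambda)$, and each client uses its own observation on what remains. The two halves and the failure event are handled as before. ∎

### A.3. Proof of Theorem 3

The $R$-fold iterate of $x\mapsto(x/\sqrt b)^{1/2}$ at $n$ equals $n^{2^{-R}}b^{-(1-2^{-R})/2}$. This branch attains the minimum in $\Psi$ exactly when its output is at least $b$. The exponent of the iterate is at least $\beta$ exactly when $\beta\le\beta_R$.

In that range, $\Psi^{\circ R}(n)$ therefore has the positive exponent stated in (a); the endpoint follows by continuity. Theorem 1 gives the lower bound, since $\Lambda_K=n^{o(1)}$. Inequality (5) with $m=\lfloor b/(C\log n)\rfloor$ matches it.

Part (a) covers (b) for $\beta\le2/5$. For $2/5<\beta<1$, combine Theorem 1 with (6). ∎

### A.4. Proof of Lemma 1

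Put $D=\|Py-c'\|^2$. We compute moments before quantization and abstention. Each $T_i$ has mean $D$, and a typical client abstains with probability $o(1)$. Wherever
$$\operatorname{Var}T_i\le C(s^2+sD),\tag{7}$$
Chebyshev's inequality gives (2). Indeed, the case $D\le1$ fixes $C_0$. For $D\ge4C_0s$ the acceptance probability is at most $Cs/D$, and for smaller $D$ the second inequality in (2) is trivial.

The variable $\|\xi\|^2$ has mean $D+3w$ and variance $18w+12D$.

**The statistic $T_2$.** Its variance given $\xi$ is at most $8\|\xi\|^2u/m$. Since $u\ge m$, its total variance is at most $C(w+D)u/m$. This gives (7), because $u\le w$ implies $u/m\le s$.

**The statistic $T_1$.** Here $s\ge\max\{\sqrt w,\ w/\sqrt m\}$ and
$$\operatorname{Var}T_1\le C(w+D)+C(w+D)^2/m.$$
This gives (7) for $D\le C_2(w+s)$, for any fixed $C_2$. Choose $C_2$ large in terms of $C_0$. For larger $D$, acceptance requires either $\|\xi\|^2<D/2$ or
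$$\|\Phi\xi\|^2/\|\xi\|^2\le\lambda:=2(3w+C_0s+1)/D\le1/8.$$
The first event has probability at most $C/D$. By the chi-square Chernoff bound, the second has probability at most $(e\lambda)^{m/2}\le C\lambda/m$. Hence $\alpha_{c'}(y)D\le C+C(w+s)/m\le Cs$.

**The statistic $T_3$.** Suppose $\|y\|\le20\sqrt n$. The vectors $\Phi^\top\Phi X^{(1)}$ and $\Phi'^\top\Phi'X^{(2)}$ are independent with mean $y$. Their covariances are at most $vI$, where
$$v=3+2(\|y\|^2+3n)/m\le Cn/m.$$
Thus $\operatorname{Var}T_3\le wv^2+2vD$, which gives (7). If $\|y\|>20\sqrt n$, Gaussian concentration shows that the client abstains except with probability $e^{-\|y\|^2/20}$. Then $\alpha_{c'}(y)D\le C$. ∎

### A.5. Proof of Lemma 2

Given $y$, acceptance is independent of the moment part. The product of the acceptance indicator and the unquantized moment part is therefore unbiased for an entry of
$$M_{c'}=\int\alpha_{c'}(y)\,(1,y)(1,y)^\top d\pi(y).$$
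Quantization adds bias at most $n^{-5}$. For $\|y\|\le20\sqrt n$ this follows from Gaussian tails and the fine grid. For larger $y$ it follows from $\alpha_{c'}(y)\le e^{-\|y\|^2/20}$.

There are at most $\exp(Cn\log n)$ candidates. By Hoeffding's inequality and a union bound, $n^C$ clients estimate every entry of every $M_{c'}$ within $n^{-4}$, with the stated probability. This determines the acceptance rates within $0.01$. It also determines
$$\Sigma_{c'}=\int\alpha_{c'}(y)(Py-c')(Py-c')^\top d\pi(y)$$
within $1/n$ in operator norm. The latter estimate is $\hat\Sigma$.

Some candidate has acceptance rate at least $0.81$, so the selected one has rate at least $0.79$. The measure $\varepsilon Q$ contributes at most $0.1$, so $(1-\varepsilon)\alpha_{c'}(\theta)\ge1/2$. Consequently,
$$(P\theta-c')(P\theta-c')^\top\preceq2\Sigma_{c'}\preceq A'.$$
Finally, (2) gives $\operatorname{tr}A'\le2\operatorname{tr}\Sigma_{c'}+4\le Cs$. ∎

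### A.6. Proof of Lemma 3

We first show that, for $\|z\|\le\sqrt d$ and every polynomial $f$ of degree at most $2\kappa$,
$$|f(\iota(z))-f(0)|\le\eta\|f\|_{L^1(B)}.\tag{8}$$
By rotation, assume that $z$ is a nonnegative multiple of the first basis vector. Average $f$ over the orthogonal maps of $y$ that fix this vector. The left side of (8) is unchanged and the right side does not increase. The result is a polynomial $q$ of degree at most $2\kappa$ in
$$x_1=\frac{y_1}{S\sqrt{d/N}},\qquad x_2=\frac{\|y\|^2}{S^2d^2/N},\qquad x_3=\frac{\tau}{Sd/N}.$$

Under $B$, the variables $x_2,x_3$ are independent and uniform on $[0,1]$. Also $x_1=\sqrt{x_2}\,\chi$, where $\chi$ is a coordinate of an independent uniform point on the sphere of radius $\sqrt d$. The density of $\chi$ on $[-1,1]$ is bounded below uniformly in $d\ge3$. The density of $x$ is therefore bounded below by an absolute constant on the prism
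$$\Omega=\{0\le x_1\le x_2\le1,\ 0\le x_3\le1\}.$$

Markov's inequality for a fixed convex body [19] states that $\sup_\Omega\|\nabla q\|\le C(\deg q)^2\sup_\Omega|q|$. Hence $|q|$ is at least half its maximum on a copy of $\Omega$ shrunk by a factor $C\kappa^2$ toward a maximizer. It follows that
$$\sup_\Omega|q|\le C\kappa^6\|f\|_{L^1(B)}.$$
The point $\iota(z)$ has all three coordinates in $[0,1/S]$. Expand $q$ at $0\in\Omega$ and apply Markov's inequality repeatedly to its derivatives. This gives
$$|f(\iota(z))-f(0)|\le\big(e^{C\kappa^2/S}-1\big)\sup_\Omega|q|,$$
which proves (8) for large $C_1$.

By (8), the functional $f\mapsto\int f\,d(\iota_*\nu-\delta_0)$ has norm at most $\eta$ on a subspace of $L^1(B)$. The Hahn–Banach theorem represents it by $\eta h$ with $|h|\le1$. Taking $f=1$ gives $\int h\,dB=0$. Choosing the solution of least $L^2(B)$ norm makes $h$ depend measurably on $\nu$. ∎

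### A.7. Proof of Lemma 4

Let $\gamma$ be standard Gaussian measure. Let $\mathsf H_s$ denote convolution with $\mathcal N(0,sI)$, and define the Ornstein–Uhlenbeck operator by $\mathsf T_\rho f(x)=\mathbb Ef(\rho x+\sqrt{1-\rho^2}Z)$. We use two known facts, for $q\ge2$ and $p=q/(q-1)$.

- A Gaussian chaos $Y$ of degree $l$ satisfies $\|Y\|_q\le(q-1)^{l/2}\|Y\|_2$ [20].
- The family $\mathsf T_{e^{-t}}$ extends holomorphically to contractions of complex $L^p(\gamma)$ in the sector $|\arg t|<\arcsin(2\sqrt{q-1}/q)$ [21].

**Step 1: expansion.** Replace $\varphi_i(x)$ by $\varphi_i(x/4)$, so that the integrand is $\mathsf H_{16}\varphi_i(Ua)$. Write $U=(g,U')$, where $g$ is the first column. Put $v=\|y\|^2-\tau$ and $a_0=\sqrt{1-v}$. The chaos expansion in $U'$ is
$$\mathsf H_{16}\varphi_i(a_0g+U'y)=\sum_{l\ge0}\frac1{l!}\big\langle A_{il}(v,\tau)(g),\ {:}(U'y)^{\otimes l}{:}\big\rangle,\tag{9}$$
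where colons denote Wick powers and
$$A_{il}(v,\tau)(g)=\big(\nabla^l\mathsf H_{16+v+\tau}\varphi_i\big)(a_0g).$$
The series converges in $L^2$ and its partial sums have norm at most $1$, so it may be integrated against $\Delta$ term by term.

Set $f_{i,\tau}(x)=(\mathsf H_{13+\tau}\varphi_i)(2x)$. Since $16+v+\tau=(4-a_0^2)+(13+\tau)$, we have
$$A_{il}(v,\tau)=a_0^{-l}\,\nabla^l\mathsf T_{1/\sqrt2}\mathsf T_{a_0/\sqrt2}f_{i,\tau}.\tag{10}$$

**Step 2: complex parameters.** We bound (10) on the polydisc
$$|v|\le\frac1{4\sqrt b},\qquad|\tau|\le\frac1{\sqrt N}.\tag{11}$$
Set $\lambda_l=\max\{1,\ b/\max(l,1)\}$ and $q=1+\lambda_l$.

The complex heat kernel with variance $s$ has $L^1$ norm $(|s|/\operatorname{Re}s)^{N/2}$. This is at most $2$ for $s=13+\tau$. Hence $\sum_i|f_{i,\tau}|\le2$ pointwise, and Hölder's inequality over $i$ gives
$$\sum_i\|f_{i,\tau}\|_{L^p(\gamma)}\le2\cdot2^{b/q}\le4\cdot2^l.$$

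Next, $a_0/\sqrt2=e^{-t}$ with $t=\frac12\log2-\frac12\log(1-v)$. On (11),
$$\sin|\arg t|\le\frac1{2\sqrt b}<\frac{2\sqrt{q-1}}q.$$
Thus $\mathsf T_{a_0/\sqrt2}$ is a contraction of $L^p(\gamma)$ and is holomorphic in $v$.

Gaussian integration by parts gives
$$\nabla^l\mathsf T_{1/\sqrt2}f(g)=\mathbb E\big[{:}Z^{\otimes l}{:}\ f\big((g+Z)/\sqrt2\big)\big].$$
Test this identity against a unit tensor, and apply Hölder's inequality and the chaos bound. Its Hilbert–Schmidt norm is at most $\sqrt{l!}\,\lambda_l^{l/2}(\mathsf T_{1/\sqrt2}|f|^p(g))^{1/p}$.

Since $|a_0|^{-1}\le2/\sqrt3$, these estimates show that (10) is holomorphic on (11), with
$$\sum_i\mathbb E_g\|A_{il}(v,\tau)(g)\|\le4\cdot3^l\sqrt{l!}\,\lambda_l^{l/2}.\tag{12}$$
Expand
$$A_{il}(v,\tau)=\sum_{j,j'\ge0}A_{iljj'}\,(4\sqrt b\,v)^j(\sqrt N\tau)^{j'}.$$
By Cauchy's estimate, $\sum_i\mathbb E_g\|A_{iljj'}\|$ also satisfies the bound in (12).

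**Step 3: moments of $\Delta$.** Put $\rho^2=S^2d^2/N$. On the support of $\Delta$ we have $|v|\le\rho^2$ and $0\le\tau\le\rho/\sqrt N$. By (3), both $4\sqrt b\,|v|$ and $\sqrt N\tau$ are at most $1/4$ there.

Independent uniform unit vectors $o,o'\in\mathbb R^d$ satisfy $\mathbb E|\langle o,o'\rangle|^l\le\min(1,l/d)^{l/2}$. For any real function $\zeta$ with $|\zeta|\le1$, this gives
$$\Big\|\int\zeta\,y^{\otimes l}\,d\Delta\Big\|\le2(d/N)^{l/2}+\rho^l\min(1,l/d)^{l/4}.$$
The first term accounts for $\iota_*\nu-\delta_0$. The second follows by writing the squared norm of the integral against $\eta hB$ as a double integral.

Condition (3) implies $\lambda_ld/N\le1/144$ and
$$\lambda_l\rho^2\min(1,l/d)^{1/2}\le\rho^2\max(1,b/\sqrt d)\le1/144.$$
Therefore
$$\lambda_l^{l/2}\Big\|\int\zeta\,y^{\otimes l}\,d\Delta\Big\|\le3\cdot12^{-l}.\tag{13}$$

**Step 4: summation.** For a symmetric tensor $A$, Wick's formula gives
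$$\Big\|\frac1{l!}\int\zeta\,\big\langle A,{:}(U'y)^{\otimes l}{:}\big\rangle\,d\Delta\Big\|_{L^2(U')}=\frac{\|A\|}{\sqrt{l!}}\Big\|\int\zeta\,y^{\otimes l}\,d\Delta\Big\|.$$
By (12) and (13), the terms of (9) with indices $(l,j,j')$ contribute at most $12\cdot4^{-(l+j+j')}$, after summing over $i$.

They vanish when $l+j+j'\le\kappa$, because $v^j\tau^{j'}y^{\otimes l}$ then has degree at most $2\kappa$. The remaining terms total at most
$$12\cdot2^{-\kappa}\sum_{l,j,j'\ge0}2^{-(l+j+j')}=96\cdot2^{-\kappa}.\qquad∎$$

### A.8. Proof of Lemma 5

Fix the public randomness. The *cell* of a client is the set of observations consistent with its messages so far, given the transcript. Conditional on $H$ and the transcript, the observations are independent. A client with cell $V$ has observation law $\mathsf P_R(\cdot\mid V)$.

A *simulated* client has no observation. In round $r$ it uses an independent seed to draw a point from $\mathsf P_{r-1}(\cdot\mid V)$, and it sends the message for that point. This is almost surely well defined, because all $\mathsf P_j$ have positive densities. Let $d_{kr}$ be the total variation between the real and simulated conditional laws of client $k$'s message in round $r$.

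We use the usual coupling bound: the total variation between two processes is at most the sum of the expected distances between their transition laws. The expectations may be taken under either process. Thus, starting from the fully simulated execution, making any set of clients real changes the joint law of $H$ and the transcript by at most
$$\sum_{k,r}\mathbb E_{\rm sim}\,d_{kr}.\tag{14}$$

Fix $k$, and condition on $H$ and the seeds of the other clients. The possible cells of client $k$ after round $r$ form a partition $\mathcal C_r$ with at most $2^b$ cells, refining $\mathcal C_{r-1}$. It depends on $H$ only through $H_1,\dots,H_{r-1}$, because the earlier simulated messages use only $\mathsf P_0,\dots,\mathsf P_{r-2}$. The triangle inequality gives
$$D_r:=\sum_{V\in\mathcal C_{r-1}}\mathsf P_R(V)\,d_{kr}(V)\le\sum_{V\in\mathcal C_r}|\mathsf P_R(V)-\mathsf P_{r-1}(V)|.$$
Hence $\mathbb ED_r\le\vartheta$ by (4).

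Apply the coupling bound to client $k$ alone, with expectations under its real law. The simulated law of its cell after round $r-1$ is then within $\sum_{r'<r}D_{r'}$ of $\mathsf P_R$ on $\mathcal C_{r-1}$. Since $0\le d_{kr}\le1$,
$$\mathbb E_{\rm sim}\,d_{kr}\le\sum_{r'\le r}\mathbb ED_{r'}\le R\vartheta.$$
So (14) is at most $KR^2\vartheta$.

The fully real execution and the execution in which only client $k$ is real are therefore within total variation $2KR^2\vartheta$. This remains true when $(\theta_k,X_k)$ is included, because its conditional law given $H$ and the transcript is the same in both. In the second execution, client $k$'s output depends only on $X_k$, the seeds and $H_1,\dots,H_R$. Take this output as $\tilde\theta$. ∎
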